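# Covariance Sensitivity by Counting Entries: A Simpler Proof for the McSherry–Mironov Recommender

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the theorem of McSherry and Mironov that bounds the effect of one rating on a weighted covariance matrix of centered and clamped ratings. Suppose that the values being averaged, including the $\beta$ fictitious ratings that stabilize each user's average, lie in an interval of length $\alpha$, and that centered ratings are clamped to $[-B,B]$. With user weights matched to the norm, the theorem bounds the $\ell_1$ sensitivity by $2B\alpha+3B^2$ and, when $\beta\ge\alpha^2/(4B^2)$, the $\ell_2$ sensitivity by $(1+2\sqrt2)B^2$.

We obtain both bounds from one count of matrix entries. The same inequality gives the two companion bounds for the weight matrix, and it lowers $1+2\sqrt2$ to $\sqrt{11}$. A separate short refinement gives $\sqrt6$, which is the smallest constant valid for all parameters with $\beta\ge\alpha^2/(4B^2)$ and all numbers of movies.

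**Keywords:** differential privacy, sensitivity, covariance, recommender systems

## 1. MOTIVATION

A recommender system can protect its users by publishing only noisy aggregate statistics and letting each user compute predictions from them. McSherry and Mironov [8] built such a system for the Netflix Prize data. Its central statistic is a movie-by-movie covariance matrix, and its privacy rests on their Theorem 5, which limits how far one rating can move that matrix.

Such a limit is not immediate. A new rating shifts its author's average, and with it all of that user's centered ratings. It also changes the user's weight. For a user with $n$ earlier ratings, as many as $(n+1)^2$ matrix entries move, yet the bound must be independent of $n$.

These entries are of only two kinds. There are $n^2$ old entries, which move a little, and $2n+1$ new entries, which are bounded by the clamp. Adding up the two kinds proves the theorem.

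### 1.1 Contributions

Our main contribution is a direct proof of [8, Theorem 5] in both norms, for the same algorithm and the same range of parameters (Theorem 2). It uses no auxiliary lemma or outside result.

The original argument is elementary too, but it has three stages.

1. It proves a stability theorem for the rating vectors in each norm, which includes a maximization over the number of ratings [8, Theorem 4].
2. It transfers this to matrices, using a decomposition into three rank-one terms, the norms of outer products, and an estimate on reciprocal norms [8, Theorem 5].
3. It treats the weight matrix by a further argument, with a derivative estimate in the $\ell_2$ case [8, Theorem 6].

We replace these stages with one estimate on a product of two numbers and one sum. No vector stability theorem or matrix decomposition is needed. The two norms share a proof until the final substitution, and the weight matrix is a special case (Corollary 3).

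The count also loses less, because the new rating and the drift of the old ratings are charged to disjoint entries. Section 5, which the main proof does not need, finds the best uniform $\ell_2$ constant under the condition $\beta\ge\alpha^2/(4B^2)$. It also shows that $\alpha$ has to be measured after the movie averages are subtracted.

### 1.2 Related Work

The closest work is [8], which contains the only earlier proof of the theorem that we know. The algorithm and the formula for the shift in a user's average are taken from there. So is the division into old and new entries, which McSherry and Mironov use for the weight matrix, where nothing is centered. Our observation is that this division handles the centered and clamped covariance as well, once the new weight is factored out. Our inequality (1) can be viewed as a scalar counterpart of their three-term decomposition.

Later work on private recommendation includes matrix factorization and completion methods [1, 6, 7], which analyze other algorithms. Ferrando et al. [5] derive covariance sensitivities when a whole bounded data vector is replaced. Takakura, Liew and Hasegawa [9] study the centered covariance of two variables when a record is added or removed. In the problem considered here, a record is one coordinate of a user's vector, and that vector is recentered, clamped and reweighted when the record arrives.

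## 2. RECOMMENDATION ALGORITHMS

We recall the outline of the system in [8].

**Global Effects.** Noisy movie averages are published and subtracted from the ratings. A noisy global average $G$ of the resulting values is also published. Each user's values are then centered and clamped, without being released.

**Covariance.** The system publishes noisy weighted sums of the outer products of users' rating vectors, and of the corresponding indicator vectors.

**Prediction.** Recommendations are computed from the published quantities and the user's own ratings.

Our subject is the second step. As usual when private computations are composed, we analyze it with the earlier published values held fixed.

## 3. DIFFERENTIAL PRIVACY

Call two data sets *adjacent* if one is obtained from the other by adding a single rating.

**DEFINITION 1** ([2, 3]). *A randomized computation $M$ is $(\epsilon,\delta)$-differentially private if*
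$$\Pr[M(X)\in S]\le e^{\epsilon}\Pr[M(Y)\in S]+\delta$$
*for all adjacent $X,Y$ and all events $S$.*

The $\ell_p$ *sensitivity* of a function $f$ is the supremum of $\|f(X)-f(Y)\|_p$ over adjacent pairs. The following standard result converts sensitivity into privacy. We use it for no other purpose.

**THEOREM 1** ([3]; [2] and [4, Theorem A.1]). *Let $f$ have $\ell_p$ sensitivity at most $\Delta$, and add independent noise to each coordinate of $f$. If $p=1$, Laplace noise of scale $\Delta/\epsilon$ gives $(\epsilon,0)$-differential privacy. If $p=2$ and $\epsilon,\delta\in(0,1)$, Gaussian noise of standard deviation $\Delta\sqrt{2\ln(2/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-differential privacy.*

## 4. ALGORITHM AND ANALYSIS

### 4.1 Notation

Let $r_{ui}$ be user $u$'s rating of movie $i$, less the published movie average. Let $e_u$ be the indicator vector of the movies rated by $u$, and $c_u$ their number. Matrix norms are entrywise, so $\|\cdot\|_2$ is the Frobenius norm.

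We assume that all possible values $r_{ui}$, together with $G$, lie in an interval of length $\alpha$. This is used only to ensure that a new rating is within $\alpha$ of the user's previous average. The proof in [8] uses the same inequality.

### 4.2 User Effects

Fix $B>0$ and $\beta\ge0$ (written $\beta_p$ in [8]). For a user with at least one rating, the stabilized average and the centered, clamped ratings are
$$\overline r_u=\frac{\beta G+\sum_{i:\,e_{ui}=1} r_{ui}}{c_u+\beta},\qquad
\widehat r_{ui}=\max\{-B,\min\{B,\ r_{ui}-\overline r_u\}\}.$$
For unrated movies, $\widehat r_{ui}=0$. Being a weighted average, $\overline r_u$ lies in the same interval as the ratings and $G$.

### 4.3 Covariance Matrix

Fix $p\in\{1,2\}$ and give user $u$ the weight $w_u=1/\|e_u\|_p=c_u^{-1/p}$. The published matrices are
$$\mathrm{Cov}=\sum_u w_u\widehat r_u\widehat r_u^{\,T}+\mathrm{Noise},\qquad
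\mathrm{Wgt}=\sum_u w_ue_ue_u^T+\mathrm{Noise},$$
where a user without ratings contributes zero.

Let $r^b$ be the data set $r^a$ with one more rating, given by user $u$. Superscripts indicate which data set is meant. Only the term of user $u$ changes, so before noise the two covariance matrices differ by
$$D=w_u^a\,\widehat r_u^{\,a}\,\widehat r_u^{\,aT}-w_u^b\,\widehat r_u^{\,b}\,\widehat r_u^{\,bT}.$$

**THEOREM 2.** *Let the ratings and $G$ lie in an interval of length $\alpha$. For $p=1$,*
$$\|D\|_1\le 2B\alpha+3B^2.$$
*For $p=2$ and $\beta\ge\alpha^2/(4B^2)$,*
$$\|D\|_2\le\sqrt{11}\,B^2<(1+2\sqrt2)B^2.$$

**PROOF.** Write $x=\widehat r_u^{\,a}$, $y=\widehat r_u^{\,b}$ and $n=c_u^a$. If $n=0$, then $D$ has at most one nonzero entry, of magnitude at most $B^2$. Otherwise
$$D=\frac{\lambda xx^T-yy^T}{(n+1)^{1/p}},\qquad\text{where }\lambda=(1+1/n)^{1/p}\in[1,\,1+1/n].$$

The new rating $s$ shifts the user's average by $(s-\overline r_u^{\,a})/(n+1+\beta)$. Clamping does not increase distances, so each of the $n$ old movies has
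$$|x_i-y_i|\le t:=\frac{\alpha}{n+1+\beta}.$$
All coordinates lie in $[-B,B]$, so for each of the $n^2$ pairs of old movies,
$$|\lambda x_ix_j-y_iy_j|\ \le\ B^2/n+|x_ix_j-y_iy_j|\ \le\ B^2/n+2Bt. \tag{1}$$
The other nonzero entries of $\lambda xx^T-yy^T$ are among the $2n+1$ in the new movie's row and column. There $x_ix_j=0$, so each has magnitude at most $B^2$. Summing,
$$\|D\|_p^p\ \le\ \frac{n^2\,(B^2/n+2Bt)^p+(2n+1)B^{2p}}{n+1}. \tag{2}$$

For $p=1$ we have $nt\le\alpha$, so the right side is at most $B^2+2B\alpha+2B^2$.

For $p=2$ we have $n+\beta\ge2\sqrt{n\beta}\ge\sqrt n\,\alpha/B$, and hence $\sqrt n\,t\le B$. The right side is then at most $(B^2/\sqrt n+2B\sqrt n\,t)^2+2B^4\le 11B^4$. □

The bounds of [8, Theorem 6] for the weight matrix are an instance of the same inequality.

**COROLLARY 3.** *The matrix $w_u^ae_u^ae_u^{aT}-w_u^be_u^be_u^{bT}$ has $\ell_1$ norm at most $3$ when $p=1$, and $\ell_2$ norm at most $\sqrt2$ when $p=2$.*

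**PROOF.** For $n=0$ the norm is $1$. Otherwise the count (2) applies to $x=e_u^a$ and $y=e_u^b$, with $B=1$ and $t=0$. Its right side is $(3n+1)/(n+1)$ for $p=1$, and exactly $2$ for $p=2$. □

By Theorem 1, noise calibrated to these bounds makes the release of each matrix differentially private.

## 5. EVALUATION

We evaluate the bounds analytically. We first ask how far the $\ell_2$ constant can be lowered, and then which value of $\alpha$ applies to a given rating scale.

### 5.1 The Best Uniform Constant

Estimate (1) discards a negative second-order term. For $p=2$, that term is large enough to pay for the change of weight.

**THEOREM 4.** *In the setting of Theorem 2, with $p=2$ and $\beta\ge\alpha^2/(4B^2)$, we have $\|D\|_2\le\sqrt6\,B^2$. No smaller constant holds simultaneously for all such parameters and all numbers of movies.*

**PROOF.** Dividing the ratings, $G$ and $\alpha$ by $B$, we may assume $B=1$. Keep the notation of the proof of Theorem 2. The case $n=0$ is as before, so let $n\ge1$ and put $\tau=1/\sqrt{n+1}$. Since $n+1+\beta\ge2\sqrt{(n+1)\beta}\ge\alpha/\tau$, we have $t\le\tau$.

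For an old movie, let $g_i=|x_i-y_i|\le\tau\le1$. As $x_i,y_i\in[-1,1]$, we have $|x_i+y_i|\le2-g_i$. The identity
$$2(x_ix_j-y_iy_j)=(x_i-y_i)(x_j+y_j)+(x_i+y_i)(x_j-y_j)$$
therefore gives, for old $i$ and $j$,
$$|x_ix_j-y_iy_j|\le 1-(1-g_i)(1-g_j)\le2\tau-\tau^2.$$
Also $\lambda-1\le1/(2n)\le\tau^2$. The bound in (1) thus improves to $2\tau$, and the same count yields
$$\|D\|_2^2\le\frac{4n^2\tau^2+2n+1}{n+1}<6.$$

For the lower bound, take an integer $k\ge2$ and set $B=1$, $\alpha=2k$, $\beta=n=k^2$ and $G=0$. Let the $n$ old ratings equal $2$ and the new rating equal $2k$. All hypotheses hold. The average rises from $1$ to $1+h$, where
$$h=\frac{2k-1}{2k^2+1}\in(0,1).$$
The old coordinates are $x_i=1$ and $y_i=1-h$, and the new coordinate of $y$ is clamped to $1$. Each old entry of $\lambda xx^T-yy^T$ is at least $h(2-h)$, so
$$\|D\|_2^2\ge\frac{k^4h^2(2-h)^2+2k^2(1-h)^2}{k^2+1}.$$
As $k\to\infty$ we have $kh\to1$, and the right side tends to $6$. □

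Calibrating to $\sqrt6$ in place of $1+2\sqrt2$ reduces the standard deviation of the Gaussian noise in Cov by about 36%, at the same privacy level.

### 5.2 The Range of the Ratings

A footnote in [8] takes $\alpha=4$ for ratings from 1 to 5. The inequality $|s-\overline r_u^{\,a}|\le\alpha$, on which both proofs depend, concerns values from which the movie averages have been subtracted. These can range over $[-4,4]$. The following example shows that the $\ell_1$ bound can fail if the raw range is used for $\alpha$.

Take $p=1$, $B=1$, $\beta=20$ and $G=0$. In $r^b$, let the user give rating 1 to $7K+60$ movies with published average 5, and rating 5 to $K$ movies with published average 1. Obtain $r^a$ by removing one rating of the second kind, so that $n=8K+59$. Then
$$\overline r_u^{\,b}=-3,\qquad \overline r_u^{\,a}=-3-h,\qquad h=\frac{7}{n+20}.$$
Movies of the first kind have $y_i=-1$ and $x_i=-1+h$, and those of the second kind have $y_i=1$. Counting only pairs of the first kind, together with the new row and column,
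$$\|D\|_1\ \ge\ (7K+60)^2\left|\frac{(1-h)^2}{n}-\frac1{n+1}\right|+\frac{2n+1}{n+1}.$$
As $K\to\infty$, the right side tends to $13\cdot\frac{49}{64}+2>11.9$, whereas $\alpha=4$ would give the bound $11$.

If the published movie averages are truncated to $[1,5]$ and $G$ to $[-4,4]$, then $\alpha=8$ is valid. The experimental parameters of [8], $B=1$ and $\beta=20$, still satisfy $\beta\ge\alpha^2/(4B^2)=16$. The $\ell_2$ bounds then apply to them unchanged.

## 6. CONCLUSIONS AND FUTURE WORK

The four per-rating sensitivity bounds of McSherry and Mironov for the covariance and weight matrices all follow from the count (2). With a sharper estimate on each old entry, the count also gives the best uniform $\ell_2$ constant for $\beta\ge\alpha^2/(4B^2)$.

Our lower bound lets $\alpha/B$ grow. We have not determined the exact covariance sensitivity for fixed $\alpha$, $B$ and $\beta$ in either norm, nor measured the effect of the reduced noise on prediction accuracy.
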